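# ON THE COST OF FINDING THE MAXIMUM OF ALMOST EVERY REGRESSION FUNCTION

Claude

*Autonomous unpublished manuscript*

## Summary

Yamazoe [1] showed that the maximum of a regression function $M$ can be found without the unimodality assumed by Kiefer and Wolfowitz [2]. We ask what this freedom costs, the cost of $n$ observations being $R_n=\sum_{i\le n}\{\max M-M(x_i)\}$. For smooth strongly concave functions its minimax order is $\sqrt n$ [3]. For functions of $d$ variables with $s$ derivatives in $L^p$, where $a=s-d/p>0$, the minimax exponent is $(a+d)/(2a+d)$ [4], [5], [6]. Smaller costs have been obtained by assuming that the set of nearly optimal points is small [7], [8], or that $M$ is drawn from a particular Gaussian law [9], [10].

We assume neither, and find the exponent attainable for *almost every* periodic function of the space, in the sense of prevalence [11], [12]. With the one reservation made below, it is $(1+D)/(2+D)$, where

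$$
D=\begin{cases}
d\left(\dfrac1a-\dfrac1s\right) & \text{(I) if } s\le1,\\[2mm]
\dfrac{d(s-a)(2-s)}{as} & \text{(II) if } 1<s<2\min(a,1),\\[2mm]
d\left(\dfrac1{\min(a,1)}-1\right) & \text{(III) otherwise.}
\end{cases}\tag{1}
$$

This is always smaller than the minimax exponent.

For errors of bounded variance, Theorem 1 attains the exponent by a process which uses only the number $D$. A version which knows nothing of the space gives estimates whose loss is at most $n^{-1/(2+D)}$, up to logarithms. For normal errors, Theorems 2 and 3 show that the exponent of the cost cannot be lowered in any Besov space off the line $a=1$, $s\ge2$. On that line $D=0$, and we leave open whether an exponent below $1/2$ is possible.

In particular, the cost $n^{1/2+o(1)}$ of the concave case is attainable for almost every function if and only if $p=\infty$, or $s\ge2$ and $a\ge1$. In each dimension a single process attains it in all these spaces, which include every Hölder space.

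## 1. Notation and definitions

Let $T=[0,1)^d$ be the torus, with the distance $|x-x'|$ given by the maximum norm. For a continuous function $M$ on $T$ put

$$\Delta(x)=\max M-M(x),\qquad S(\varepsilon)=\{x;\ \Delta(x)\le\varepsilon\}.$$

A *process* chooses $x_n\in T$ measurably from the past, possibly at random, observes $y_n$, and gives an estimate $\bar x_n$. Given the past and $x_n$, the response has a law $F_{x_n}$ with mean $M(x_n)$. We assume

$$\int\{y-M(x)\}^2dF_x(y)\le V<\infty\qquad(x\in T),\tag{2}$$

where $V$ need not be known. The errors are called *normal* if $F_x=N(M(x),\sigma^2)$ with a fixed $\sigma>0$. We write $\mathrm P_M$ for the law of the process.

Let $1\le p,q\le\infty$ and $a=s-d/p>0$. Write $g=\sum_{l\ge0}g_l$ for the Littlewood–Paley decomposition, in which $g_l$ is a trigonometric polynomial of degree $O(2^l)$. The norm of the Besov space $B^s_{p,q}$ is the $\ell^q$ norm of $2^{ls}\|g_l\|_p$; see [13]. Throughout, $\mathcal E$ is a Banach space with continuous inclusions

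$$B^s_{p,1}\subset\mathcal E\subset B^s_{p,\infty}.$$

Besov, Sobolev and Hölder spaces are of this kind. We use the standard embedding

$$B^s_{p,\infty}\subset B^{s'}_{p',\infty}\qquad\text{if } s'\le s\text{ and } s'-d/p'\le a.\tag{3}$$

In particular, the members of $\mathcal E$ are Hölder continuous.

A Borel set $A\subset\mathcal E$ contains *almost every* function if there is a random element $G$ of $\mathcal E$ such that

$$\mathrm P(f+G\in A)=1\qquad\text{for every } f\in\mathcal E.\tag{4}$$

The law of $G$ is always assumed tight. We call $G$ a *witness*; it remains one after conditioning on a compact set of positive probability. In a space of finite dimension, (4) says that the complement of $A$ has Lebesgue measure zero.

Fix a smooth function $0\le\varphi\le1$, equal to 1 for $|x|\le1/2$ and supported in $|x|<1$. Put $\chi(x)=\varphi(2x)$. For $r=1,2$ let

$$\operatorname{osc}_r(g,x,w)=\min_P\max_{|x'-x|\le w}|g(x')-P(x')|,$$

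where $P$ runs over the polynomials of degree less than $r$. The letters $C,c$ denote positive constants which may change from line to line.

**LEMMA 1.** *Let $w\le1/4$. For $g\in B^s_{p,\infty}$,*

$$\|\operatorname{osc}_r(g,\cdot,w)\|_p\le C\|g\|_{B^s_{p,\infty}}\,w^{\min(s,r)}\log(1/w).\tag{5}$$

*If $\psi$ is smooth and supported in $|x|<1$, and the points $z$ are at mutual distances at least $w$, then*

$$\Big\|\sum_zc_z\psi((\cdot-z)/w)\Big\|_{\mathcal E}\le C_\psi\,w^{-a}\|(c_z)\|_{\ell^p}.\tag{6}$$

PROOF. Let $P$ be a trigonometric polynomial of degree $O(2^l)$. By the Plancherel–Pólya inequality, the function $x\mapsto\max_{|x'-x|\le w}|P(x')|$ has $L^p$ norm at most $C(1+2^lw)^{d/p}\|P\|_p$.

If $2^lw\le1$, approximate $g_l$ by its Taylor polynomial at $x$. By Bernstein's inequality it contributes at most $C(2^lw)^r\|g_l\|_p$ to (5). If $2^lw>1$, approximate $g_l$ by zero; it contributes at most $C(2^lw)^{d/p}\|g_l\|_p$. Summation gives (5).

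The derivatives of order $k$ of the function $g$ in (6) have $L^p$ norm at most $Cw^{d/p-k}\|(c_z)\|_{\ell^p}$. Hence $\|g_l\|_p\le Cw^{d/p}\min\{1,(2^lw)^{-k}\}\|(c_z)\|_{\ell^p}$. Taking $k>s$ bounds its norm in $B^s_{p,1}$ as required. ∎

## 2. On the size of $S(\varepsilon)$

We first define the witness. Let $\mathcal Z_m$ be the set of centres of the dyadic cubes of side $2^{-m}$, and put $\tau_m=m^{-3}2^{-ms}$. Let

$$G(x)=\sum_{m\ge2}\sum_{z\in\mathcal Z_m}\zeta_{m,z}\,\varphi(2^m(x-z))+\sum_{u\in\mathcal Z_3}\chi(x-u)\,v_u\cdot(x-u).\tag{7}$$

All coefficients are independent, $\zeta_{m,z}$ has density $e^{-|t|/\tau_m}/(2\tau_m)$, and $v_u$ is uniform on $[-1,1]^d$. Almost surely $\max_z|\zeta_{m,z}|=O(m\tau_m)$. By (6) the $m$th term has norm $O(m^{-2})$, so the series converges in a separable subspace of $\mathcal E$.

The first sum in (7) controls the diameter of $S(\varepsilon)$, and the second controls its volume. The next lemma is a continuous relative of the isolation lemma [14]. Exponential densities are used in it as in [15].

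**LEMMA 2.** *Let $f\in\mathcal E$ and $M=f+G$. Almost surely, for all small $\varepsilon$,*

$$\operatorname{diam}S(\varepsilon)\le C\{\varepsilon\log^5(1/\varepsilon)\}^{1/s}.\tag{8}$$

*In particular $M$ has a unique maximum point $x_0$.*

PROOF. Fix $m$ and $\varepsilon$. Put $t=4\varepsilon$ and $\varphi_z=\varphi(2^m(\cdot-z))$, and define

$$U_z^+=\max(M+t\varphi_z)-\max M,\qquad U_z^-=\max M-\max(M-t\varphi_z).$$

Convexity gives $U_z^+\ge U_z^-\ge0$. If $x^*$ is any maximum point, then $U_z^-\le t\varphi_z(x^*)$, and so $\sum_zU_z^-\le2^dt$. Adding $t$ to $\zeta_{m,z}$ changes $U_z^-$ into $U_z^+$, whence $\mathrm EU_z^+\le e^{t/\tau_m}\mathrm EU_z^-$. Therefore

$$\mathrm E\sum_z(U_z^+-U_z^-)\le2^dt(e^{t/\tau_m}-1).$$

Suppose that $x,x'\in S(\varepsilon)$ and $|x-x'|>2^{1-m}$. Some $z$ has $\varphi_z(x)=1$ and $\varphi_z(x')=0$. For this $z$ we have $U_z^+\ge t-\varepsilon$ and $U_z^-\le\varepsilon$, so that $U_z^+-U_z^-\ge t/2$. By Markov's inequality,

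$$\mathrm P\{\operatorname{diam}S(\varepsilon)>2^{1-m}\}\le2^{d+1}(e^{4\varepsilon/\tau_m}-1).$$

For $\varepsilon=m^{-2}\tau_m=m^{-5}2^{-ms}$ these probabilities are summable. The Borel–Cantelli lemma and the monotonicity of $S(\varepsilon)$ give (8). ∎

**LEMMA 3.** *Let $h$ be continuous on a compact set $U\subset R^d$, let $Z\subset U$ be finite, and let $v$ be uniform on $[-1,1]^d$. Let $S_v$ be the set where $h(x)+v\cdot x$ is within $\varepsilon$ of its maximum over $U$. For $0<\delta<1$, with probability at least $1-(d+1)\delta$, either $S_v\cap Z$ is empty or*

$$\operatorname{vol}(\operatorname{conv}S_v)\le C_d\,\#[Z]\,\varepsilon^d\delta^{-d-1}.\tag{9}$$

PROOF. For $z\in Z$, let $K_z$ be the set of $v\in[-1,1]^d$ such that $z\in S_v$ and $z$ maximizes $h(x)+v\cdot x$ over $Z$. These sets are compact and convex, and they overlap only in null sets. Their union is the event that $S_v$ meets $Z$.

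Discard the sets $K_z$ of volume less than $\delta/\#[Z]$. By John's theorem, each remaining $K_z$ contains an ellipsoid $v_z+Q_z$, with $Q_z$ centred at zero and $\operatorname{vol}Q_z\ge d^{-d}\delta/\#[Z]$. Discard also the part of $K_z$ outside $\delta v_z+(1-\delta)K_z$, which is at most the fraction $d\delta$ of it. The total probability discarded is at most $(d+1)\delta$.

If $v\in K_z$ was not discarded, then $v+y\in K_z$ for all $y\in\delta Q_z$. For $x\in S_v$ we therefore have

$$h(z)+(v+y)\cdot z\ge h(x)+(v+y)\cdot x-\varepsilon,\qquad h(x)+v\cdot x\ge h(z)+v\cdot z-\varepsilon.$$

Adding these gives $y\cdot(x-z)\le2\varepsilon$. Thus $S_v\subset z+(2\varepsilon/\delta)Q_z^\circ$, where $Q_z^\circ$ is the polar ellipsoid. The product $\operatorname{vol}Q_z\operatorname{vol}Q_z^\circ$ depends only on $d$, which proves (9). ∎

When the maximum point $x_0$ is unique, put

$$\omega_m=\max_{|x-x_0|\le2^{-m}}\Delta(x),\qquad N_m=\#[\mathcal Z_m\cap S(3\omega_m)].$$

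Thus $N_m$ counts the cubes which compete with the cube of $x_0$ at depth $m$.

**LEMMA 4.** *For almost every $M\in\mathcal E$, with witness (7), the maximum point is unique and there is $C=C(M)$ such that*

$$N_m\le C\,\omega_m^{-D}\{\log(3+1/\omega_m)\}^C\qquad(m\ge1).\tag{10}$$

PROOF. Let $M=f+G$, and write $w=2^{-m}$ and $\omega=\omega_m$. The sign $\preceq$ means an inequality valid for large $m$ up to a factor $C\log^C(1/\omega)$. Hölder continuity gives $m\le C\log(1/\omega)$ for large $m$.

The set $S(3\omega)$ contains the cube of radius $w$ about $x_0$. Hence Lemma 2 gives

$$N_m\preceq\omega^{d/s}w^{-d}.\tag{11}$$

For $|y|\le w$ we have $\Delta(x_0+y)\le2M(x_0)-M(x_0+y)-M(x_0-y)$, and so

$$\omega\le4\operatorname{osc}_2(M,x_0,w).\tag{12}$$

Fix $s'\le\min(s,2)$ and $1\le p'<\infty$ such that $a'=s'-d/p'$ lies in $(0,a]$. We claim that almost surely

$$N_m\preceq(w^{a'}/\omega)^{p'}(\omega/w)^d.\tag{13}$$

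To prove this, fix $u\in\mathcal Z_3$ and condition on every coefficient in (7) except $v_u$. Let $h$ be $M$ without the term containing $v_u$. On $U=\{|x-u|\le1/4\}$ we have $M=h+v_u\cdot(x-u)$. For $m\ge4$ and $k\ge1$ let

$$Z_{m,k}=\{z\in\mathcal Z_m;\ |z-u|\le1/8,\ \operatorname{osc}_2(h,z,2w)\ge2^{-k}/24\}.$$

This set does not depend on $v_u$, and $h$ may be replaced by $M$ in its definition. On the dyadic cube with centre $z\in Z_{m,k}$ we have $\operatorname{osc}_2(h,\cdot,3w)\ge2^{-k}/24$. Hence (3) and (5) give

$$\#[Z_{m,k}]\le C(m\,w^{a'}2^k)^{p'}.$$

Apply Lemma 3 with $Z=Z_{m,k}$, $\varepsilon=2^{-k}$ and $\delta=(m+k)^{-3}$. Almost surely its conclusion holds for every $u$ and all but finitely many pairs $(m,k)$.

Now choose $u$ with $|x_0-u|\le1/16$, and for large $m$ choose $k$ with $3\omega\le2^{-k}<6\omega$. Then $S(2^{-k})\subset U$. The centre of the cube of $x_0$ lies in $S(2^{-k})$, and by (12) it lies in $Z_{m,k}$. So $K=\operatorname{conv}S(2^{-k})$ satisfies

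$$\operatorname{vol}K\preceq(w^{a'}/\omega)^{p'}\omega^d.$$

The cubes counted by $N_m$ lie in $K+[-w,w]^d\subset2K-x_0$. This proves (13).

It remains to combine the two bounds.

i) In case (I), and in case (II) with $p=\infty$, note that $\operatorname{osc}_2(M,x_0,w)\le\operatorname{osc}_2(M,x,2w)$ for $|x-x_0|\le w$. Thus (5) and (12) give $\omega\preceq w^a$, and (11) gives $N_m\preceq\omega^{d/s-d/a}=\omega^{-D}$.

ii) In case (II) with $p<\infty$, take $(s',p')=(s,p)$ and $t=d/(ap)=(s-a)/a<1$. Multiply the $t$th power of (13) by the $(1-t)$th power of (11). The powers of $w$ cancel, and the exponent of $\omega$ is $t(d-p)+(1-t)d/s=-D$.

iii) In case (III), take $a'=\min(a,1)$, $s'=2a'$ and $p'=d/a'$. Then (13) reads $N_m\preceq\omega^{d-d/a'}=\omega^{-D}$. ∎

## 3. Search for the maximum point

The process has one parameter $\gamma\in[0,1]$. It descends the dyadic partition several times, keeping a different number of cubes each time. This device is due to Bartlett, Gabillon and Valko [16]. To control the cost, we stop observing a point once it is clearly inferior.

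The process runs in stages $k=1,2,\dots$. Stage $k$ receives a number $\lambda_{k-1}$ and an estimate from the preceding stage. Initially $\lambda_0=-\infty$ and the estimate is arbitrary.

An *evaluation of $x$ of order $l$* takes $k$ groups of $k4^l$ observations at $x$ and returns the median $Y$ of the group means. For each integer $i$ with $0\le i\le\min(k,\gamma k+\sqrt k)$, stage $k$ makes the following search.

i) To *score* a point, evaluate it with orders $l=0,1,\dots$, until either $Y<\lambda_{k-1}-5\cdot2^{-l}$ or $l=k-i$. The score is the last value of $Y$.

ii) Start from the cube $T$. At depth $m=1,\dots,k^2$, score the centres of all the children of the cubes kept at depth $m-1$. Keep the $4^i$ children with the highest scores, or all of them if there are fewer.

These searches use at most $2^{d+2}k^54^k$ observations in all. Fill the stage up to this length with observations at the current estimate. At the end, let $\lambda_k$ be the greatest value of $Y-2^{-l}$ among the evaluations of the stage. A point giving this value becomes the estimate.

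**THEOREM 1.** *Let $\gamma\ge D/(2+D)$. For almost every $M\in\mathcal E$, and for all error laws satisfying (2), we have $\mathrm P_M$-almost surely*

$$\Delta(\bar x_n)\le n^{-1/(2+D)}(\log n)^{O(1)}\tag{14}$$

*and*

$$R_n\le n^{(1+\gamma)/2+o(1)}.\tag{15}$$

*Thus $\gamma=D/(2+D)$ gives $R_n\le n^{(1+D)/(2+D)+o(1)}$, and $\gamma=1$ gives (14) in all the spaces $\mathcal E$ at once.*

PROOF. Let $M$ satisfy (10). By Chebyshev's inequality, a group mean errs by more than $2^{-l}$ with probability at most $V/k$. For large $k$ the median does so with probability at most $2^k(V/k)^{k/2}$. This remains summable after multiplication by the length of stage $k$. Hence, almost surely, in all late stages every evaluation satisfies $|Y-M(x)|\le2^{-l}$. We consider only such stages. In them $\lambda_k$ does not exceed the value of $M$ at the new estimate.

If the scoring of $x$ stops at $l<k-i$, then $\Delta(x)>4\cdot2^{-l}$. So, with $\varepsilon=2^{-(k-i)}$, every score satisfies

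$$|\operatorname{score}(x)-M(x)|\le\max\{\varepsilon,\Delta(x)/4\}.\tag{16}$$

By (10) there is $C'$ such that, for large $k$, $\omega_m\ge\varepsilon$ implies $N_m\le\varepsilon^{-D}k^{C'}$. Take the least $i$ with $4^i\ge2^{D(k-i)}k^{C'}$. Then $i=kD/(2+D)+O(\log k)$, so this search is made when $k$ is large.

Suppose that the centre $z$ of the cube of $x_0$ is scored at depth $m$, and that $\omega_m\ge\varepsilon$. Its score is at least $\max M-2\omega_m$. By (16), every centre with at least this score lies in $S(3\omega_m)$. There are at most $N_m\le4^i$ such centres, so the cube of $x_0$ is kept.

Consequently this cube is scored at the first depth with $\omega_m<\varepsilon$. By Hölder continuity that depth is at most $k^2$. There $\Delta(z)<\varepsilon$, so $z$ is evaluated up to order $k-i$. Hence

$$r_k:=\max M-\lambda_k\le3\varepsilon\le4^{-k/(2+D)}k^{O(1)}.\tag{17}$$

Stage $k+1$ ends by time $Ck^54^k$, and (14) follows.

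If $x$ is evaluated with order $l\ge1$, its scoring did not stop at $l-1$. Thus $\Delta(x)\le r_{k-1}+12\cdot2^{-l}$. For $l=0$ we use $\Delta\le C$. Apart from $r_{k-1}$ per observation, a score in search $i$ therefore costs at most $Ck^22^{k-i}$. That search scores at most $2^dk^24^i$ points. The cost of stage $k$ is thus at most

$$Ck^54^kr_{k-1}+Ck^42^{k+\gamma k+\sqrt k}.$$

Since $1-1/(2+D)\le(1+\gamma)/2$, summation over the stages and (17) give (15). ∎

## 4. On the best possible exponent

To show that $D$ is the correct number, we must defeat every possible witness. The difficulty is that $G$ may have sharp peaks of its own, which could attract the maximum. We construct $f$ so that, at every scale, the maximum stays where $G$ is regular.

**LEMMA 5.** *Let $0<D'<D$, and let $G$ be any random element of $\mathcal E$. There are numbers $c>0$ and $\varepsilon_j>0$ with $\varepsilon_{j+1}\le\varepsilon_j/2$, and an infinite set $J$ of integers, with the following property. Independently of $G$, one can choose a random $f\in\mathcal E$, random closed sets $A_j$ and decompositions $f=f^{(j)}+t_j$, $j\in J$, such that*

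(a) *$0\le t_j\le2\varepsilon_j$, and $t_j=0$ outside $A_j$;*

(b) *$\mathrm P(x\in A_j\mid f^{(j)})\le\varepsilon_j^{D'}$ for every $x$;*

(c) *with positive probability, $M=f+G$ satisfies $\Delta\ge c\varepsilon_j$ outside $A_j$ for all $j\in J$.*

PROOF IN CASES (I) AND (III). Here $D=d\{1/a-1/\min(s,1)\}$. Choose $a<a'<b<\min(s,1)$ with $d(1/a'-1/b)>D'$. Put

$$w_j=w_{j-1}^{b/a'},\qquad\varepsilon_j=\Lambda w_j^{a'}.$$

Take $w_0\le1/4$ so small that $w_j\le w_{j-1}/4$ and $\varepsilon_j\le\varepsilon_{j-1}/2$. Let $z_0$ be uniform on $T$, and let the differences $z_j-z_{j-1}$ be independent and uniform on $|x|\le w_{j-1}/4$. Define

$$f=\sum_{j\ge0}\varepsilon_j\varphi((\cdot-z_j)/w_j),\qquad A_j=\{|x-z_j|\le w_j\}.$$

Let $t_j$ be the sum of the terms of index at least $j$. By (6), $f\in\mathcal E$. The sets $A_j$ decrease, so (a) holds. The probability in (b) is at most $(4w_j/w_{j-1})^d=C\varepsilon_j^{d(1/a'-1/b)}$. Hence (b) holds for all large $j$, and these form $J$.

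The point $z=\lim z_j$ is uniform on $T$ and independent of $G$. By (5), $\sum_{m\ge2}2^{mb}\operatorname{osc}_1(G,\cdot,2^{-m})$ belongs to $L^p$. So there is an almost surely finite $H$ with $|G(x)-G(z)|\le H|x-z|^b$ for all $x$. Choose $\Lambda$ so that the event $H\le\varepsilon_0/4$ has positive probability, and suppose that it occurs.

Every term of $f$ attains its maximum at $z$. For $x\in A_{j-1}\setminus A_j$ it follows that

$$M(z)-M(x)\ge\varepsilon_j-H(2w_{j-1})^b\ge\varepsilon_j/2.$$

For $x\notin A_0$ the difference is at least $\varepsilon_0-H$. This proves (c).

PROOF IN CASE (II). Here $p<\infty$ because $D>0$, and $p>d$ because $d/p=s-a<s/2<1$. By conditioning we may assume that $\|G\|_{\mathcal E}$ is bounded.

*i) Parameters.* Choose $b\in(1,s)$ and $\kappa>1$ with

$$a\kappa<b-(s-a)(b-1),\qquad d(\kappa-1)/b>D'.\tag{18}$$

This is possible, since $b=s$ and equality in the first relation give $d(\kappa-1)/b=D$.

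For small $\theta$, mollifying $(1/4-|x|)_+$ gives a smooth function $0\le\psi\le1/4$, supported in $|x|<1/2$, with

$$|\psi(x)-(1/4-|x|)_+|\le\theta.$$

Its second derivatives are bounded by $C_0/\theta$, where $C_0\ge1$ depends only on $d$. Put $C_1=80d^2C_0$ and $\theta=C_1B^{b-2}$. Here $B$ is a large constant; in particular $\theta\le1/(100d)$. Note that $B^{-b}\le B^{-1}\le\theta$.

Put $\varepsilon_j=\Lambda B^{-bj}$, where $\Lambda$ will be chosen last. Let $J=\{1!,2!,3!,\dots\}$ and $w_0=1/4$. For $j\ge1$ put

$$\delta_j=w_{j-1}/B,\qquad w_j=\begin{cases}w_0B^{-\kappa j}&(j\in J),\\ \delta_j&(j\notin J).\end{cases}$$

Then $w_0B^{-\kappa j}\le w_j\le\delta_j\le B^{-j}$.

*ii) The function.* Let $z_0$, $v$ and $u_1,u_2,\dots$ be independent and uniform on $T$, $[-1,1]^d$ and $[0,\delta_j)^d$ respectively. Put $Z_0=\{z_0\}$. Let $Z_j$ consist of the points of the lattice $z_0+u_j+\delta_j\mathbb Z^d$ within distance $20\theta w_{j-1}$ of $Z_{j-1}$. Define

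$$f_j=\varepsilon_j\sum_{z\in Z_j}\psi((\cdot-z)/w_j),\qquad f(x)=\chi(x-z_0)\,v\cdot(x-z_0)+\sum_{j\ge0}f_j(x).$$

We have

$$\#[Z_j]\le(41\theta B)^{dj}=(41C_1B^{b-1})^{dj}.\tag{19}$$

By (6), $\|f_j\|_{\mathcal E}\le C\Lambda\{(41C_1)^{d/p}B^{(s-a)(b-1)-b+a\kappa}\}^j$. So (18) gives $f\in\mathcal E$ when $B$ is large.

Let $A_j$ be the set of points within $w_j/2$ of $Z_j$, and let $t_j=\sum_{i\ge j}f_i$. The sets $A_j$ decrease, so (a) holds. If $j'$ precedes $j$ in $J$, the probability in (b) is at most

$$(w_j/\delta_j)^d=B^{-d(\kappa-1)(j-j')}.$$

Since $j'/j\to0$, (18) gives (b) for all large $j\in J$, and we retain only these in the statement.

*iii) The position of the maximum.* Call $z\in Z_j$ *good* if $\operatorname{osc}_2(G,z,w_j)\le\theta\varepsilon_{j+1}$. Let $\ell_z$ be an affine function attaining this oscillation, chosen without reference to $v$. Call $z$ *active* if it is within $10\theta w_j$ of $S(\theta\varepsilon_j)$. We prove by induction:

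(20) If all active points of $Z_0,\dots,Z_{j-1}$ are good, then every point of $S(\theta\varepsilon_j)$ is within $10\theta w_j$ of $Z_j$.

For large $\Lambda$, the point $z_0$ is good and $|M-f_0|\le2\theta\varepsilon_0$. Comparison with $M(z_0)$ then gives (20) for $j=0$.

Let $j\ge1$ and $x\in S(\theta\varepsilon_j)$. By induction $x$ is within $10\theta w_{j-1}$ of some $z'\in Z_{j-1}$, which is active and therefore good. On $W=\{x';\ |x'-x|\le\delta_j\}$ write

$$M=L+f_j+e,\qquad L(x')=\ell_{z'}(x')+v\cdot(x'-z_0)+\sum_{i<j}f_i(x').$$

Then $|e|\le2\theta\varepsilon_j$. Every lattice point within $\delta_j/2$ of $W$ belongs to $Z_j$, so $f_j$ has period $\delta_j$ in each coordinate on $W$. The numbers $\varepsilon_i/w_i^2$ at least double at each step. Hence the second derivatives of $L$ are bounded by

$$\frac{2C_0}{\theta}\,\frac{\varepsilon_{j-1}}{w_{j-1}^2}=\frac{\varepsilon_j}{40d^2\delta_j^2}.$$

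Since $x\in S(\theta\varepsilon_j)$, a move from $x$ by $\pm\delta_j$ in one coordinate raises $L$ by at most $5\theta\varepsilon_j$. By Taylor's formula, every first derivative of $L$ therefore satisfies

$$|\partial L|\le\Big(5\theta+\frac1{20d}\Big)\frac{\varepsilon_j}{\delta_j}\le\frac{\varepsilon_j}{10d\,\delta_j}\qquad\text{on }W.\tag{21}$$

Let $z$ be the lattice point nearest to $x$, and put $r=|x-z|\le\delta_j/2$. From $M(z)-M(x)\le\theta\varepsilon_j$ we obtain

$$\min(r/w_j,\,1/4)\le7\theta+r/(10\delta_j).$$

The right side is less than $1/4$, and $w_j\le\delta_j$. Thus $r\le10\theta w_j$, which proves (20).

*iv) The chance of an active point which is not good.* Suppose that there is such a point $z\in Z_j$, with $j$ least. Then $j\ge1$, and (21) holds at $z$. Its parent $z'$ is the only point of $Z_{j-1}$ within $20\theta w_{j-1}$ of $z$. So (21) confines $v$ to a cube of radius $\varepsilon_j/\delta_j$ whose centre does not depend on $v$. Given all the other variables, this has probability at most $(\varepsilon_j/\delta_j)^d$.

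Goodness does not depend on $v$. Given $G$ and the $u_i$, the set $Z_j-z_0$ is fixed, so each point of $Z_j$ is uniform on $T$. Let $s'=(b+s)/2$. By (5), such a point fails to be good with probability at most $C(\delta_j^{s'}/\varepsilon_j)^p$, where $C$ does not depend on $\Lambda$.

Using (19), $s'p>d$ and $\delta_j\le B^{-j}$, we bound the probability in question by

$$C\sum_{j\ge1}(41C_1B^{b-1})^{dj}\varepsilon_j^{d-p}\delta_j^{s'p-d}\le C\Lambda^{d-p}\sum_{j\ge1}\{(41C_1)^dB^{-(s'-b)p}\}^j.$$

The series converges when $B$ is large. Since $p>d$, the bound is then less than $1/2$ for large $\Lambda$. Now (20) gives (c) with $c=\theta$. ∎

**THEOREM 2.** *Let $D>0$ and $\rho>1/(2+D)$, and let the errors be normal. For every process and every random element $G$ of $\mathcal E$, there is $f\in\mathcal E$ such that, with positive probability, $M=f+G$ satisfies*

$$\limsup_{n\to\infty}n^\rho\Delta(\bar x_n)=\limsup_{n\to\infty}n^{\rho-1}R_n=\infty\qquad\mathrm P_M\text{-almost surely}.$$

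*Hence no process improves the exponent in (14), or the exponent $(1+D)/(2+D)$ of the cost, for almost every $M\in\mathcal E$.*

PROOF. Choose $0<D''<D'<D$ with $1/(2+D'')<\rho$. Take $f$ from Lemma 5, and put $n_j=\lfloor\varepsilon_j^{-2-D''}\rfloor$.

Suppose first that the process is run on $G+f^{(j)}$. By (b), each observation point and each estimate falls in $A_j$ with probability at most $\varepsilon_j^{D'}$. By (a), the Kullback–Leibler divergence of the first $n_j$ steps of this run from those of the run on $G+f$ has mean at most $2n_j\varepsilon_j^{2+D'}/\sigma^2$.

By Pinsker's inequality, in the run on $G+f$ each of $x_1,\dots,x_{n_j},\bar x_{n_j}$ falls in $A_j$ with probability at most

$$\varepsilon_j^{D'}+\sigma^{-1}\varepsilon_j^{(D'-D'')/2}.$$

This is summable in $j$. Apply Markov's inequality and the Borel–Cantelli lemma. Almost surely, for all large $j\in J$, the estimate $\bar x_{n_j}$ and at least half of $x_1,\dots,x_{n_j}$ lie outside $A_j$. On the event (c) we obtain

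$$\Delta(\bar x_{n_j})\ge c\varepsilon_j,\qquad R_{n_j}\ge cn_j\varepsilon_j/2.$$

Since $n_j^\rho\varepsilon_j\to\infty$, both upper limits are infinite. Fubini's theorem gives a fixed $f$ with the stated property. ∎

We turn to the case $D=0$.

**THEOREM 3.** *Let the errors be normal. Suppose either that $s\ge2$ and $a>1$, or that $\mathcal E=B^s_{\infty,q}$ with $s<2$. If $\beta<1/2$, no process has $R_n=O(n^\beta)$ $\mathrm P_M$-almost surely for almost every $M\in\mathcal E$.*

PROOF. Suppose that some process has this property, with witness $G^*$.

*i) The case $s\ge2$, $a>1$.* Fix $0<\eta<1/6$ with $\beta<1/2-3\eta$. Use (13) with $s'=2$ and $1<a'<\min(a,2)$. Then $p'>d$ and $1\le N_m\preceq(w^2/\omega_m)^{p'-d}$. So the function $G$ of (7) is a witness for the bound $\Delta(x)\le C|x-x_0|^{2-\eta}$. The independent sum $G+G^*$ is a witness for this bound and for the assumed cost together.

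For $\xi=(v_0,v)\in[-1,1]^{d+1}$ put

$$M_\xi(x)=h(x)+\chi(x)(v_0+v\cdot x),\qquad h=\Lambda\varphi(8\,\cdot)+G+G^*.$$

By Fubini's theorem we may fix $\Lambda$ and a realization of $h$ such that both properties hold for almost all $\xi$, and every maximum point $x_\xi$ lies in $|x|<1/8$.

The function $F(v)=\max_{|x|\le1/4}\{h(x)+v\cdot x\}$ is convex and Lipschitz. By Alexandrov's theorem, for almost all $v$ we have $F(v+y)\le F(v)+y\cdot x_\xi+C|y|^2$ for all $y$. Taking $y$ to be a small multiple of $x-x_\xi$ gives quadratic growth on $|x|\le1/4$, and hence on $T$. Thus

$$c|x-x_\xi|^2\le\Delta_\xi(x)\le C|x-x_\xi|^{2-\eta}.\tag{22}$$

Write $R_n^\xi=\sum_{i\le n}\Delta_\xi(x_i)$. By Egorov's theorem there is a set $\Xi$ of positive measure on which the constants in (22) are uniform, and on which $\mathrm P_{M_\xi}(R_n^\xi\le n^{1/2-3\eta})\to1$ uniformly.

Put $t=n^{-1/4-\eta}$, and let $e_1$ be the first unit vector. The map $\xi\mapsto(v_0+F(v),v)$ preserves measure. By Steinhaus' theorem, for large $n$ there are $\xi,\xi'\in\Xi$ with $\max M_\xi=\max M_{\xi'}$ and $v'=v+te_1$.

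The difference $M_{\xi'}-M_\xi=\Delta_\xi-\Delta_{\xi'}$ is $\chi$ times an affine function of slope $t$. It is nonpositive at $x_\xi$ and nonnegative at $x_{\xi'}$. Hence (22) gives $|x_\xi-x_{\xi'}|\le Ct$, and then

$$(M_{\xi'}-M_\xi)^2\le Ct^2(\Delta_\xi+t^2).$$

Stop the process at time $n$, or just before $R^\xi$ would exceed $n^{1/2-3\eta}$. The divergence between the two stopped runs is at most $Ct^2(n^{1/2}+nt^2)\to0$. So under $M_{\xi'}$, with probability tending to one,

$$R_n^\xi+R_n^{\xi'}\le2n^{1/2-3\eta}.\tag{23}$$

On the other hand, suppose that $\Delta_\xi(x)+\Delta_{\xi'}(x)\le r^2$ with $r>0$ small. By (22), both functions are at most $Cr^{2-\eta}$ at $x$ and at $x+re_1$. Their difference changes by $tr$ between these points, so $t\le Cr^{1-\eta}$. Therefore

$$R_n^\xi+R_n^{\xi'}\ge cnt^{2/(1-\eta)}=cn^{(1/2-3\eta)/(1-\eta)},$$

which contradicts (23).

*ii) The case $\mathcal E=B^s_{\infty,q}$, $s<2$.* We may assume that $G^*$ lies in a compact set. Its second differences with step $2^{-m-1}e_1$ are at most $C\sum_l\min(1,4^{l-m})\|G^*_l\|_\infty$. Uniformly on the compact set, this is $o(2^{-ms})$ if $q<\infty$, and $O(2^{-ms})$ if $q=\infty$.

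Let $c_j=2^{-j}$ in the first case, and let $c_j$ be a large constant in the second. With independent $u_j$ uniform on $[0,1)$, put

$$\varepsilon_j=c_j2^{-m_js},\qquad f_j(x)=\varepsilon_j\cos2\pi(2^{m_j}x\cdot e_1+u_j),\qquad f=\sum_jf_j\in\mathcal E.$$

Let the integers $m_j$ increase so fast that $\varepsilon_{j+1}\le\varepsilon_j/2$, and that the second differences of $G^*+\sum_{i<j}f_i$ with step $2^{-m_j-1}e_1$ are at most $\varepsilon_j$ in absolute value.

With this step the second difference of $f_j$ is $-4f_j$, and those of the later terms vanish. The second difference of $M=f+G^*$ is at most $2\Delta$. Hence $\Delta\ge\varepsilon_j/2$ wherever $f_j\le-\varepsilon_j/2$.

Put $n_j=\lfloor\varepsilon_j^{-2}/j\rfloor$. In a run on $G^*+\sum_{i<j}f_i$, the expected fraction of the first $n_j$ points with $f_j\le-\varepsilon_j/2$ is $1/3$. The divergence of this run from the run on $M$ tends to zero. So in the latter run the fraction is at least $1/6$ with probability at least $1/6-o(1)$.

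With positive probability, then, $R_{n_j}\ge n_j\varepsilon_j/12=n_j^{1/2-o(1)}$ for infinitely many $j$. By Fubini's theorem this holds for some fixed $f$, contrary to the choice of $G^*$. ∎

**Remark 1.** The Sobolev space $H^{\nu+d/2}$ is the reproducing kernel space of the periodic Matérn kernel of smoothness $\nu$. For $d\ge2$ it has $D=d(1/\nu-1)_+$. So the exponent $1/2$ is attainable for almost every function exactly when $\nu\ge1$, whereas the minimax exponent is $(\nu+d)/(2\nu+d)$. For $d=1$ the spaces $H^1$, $H^{3/2}$ and $H^2$ have exponents $2/3$, $7/13$ and $1/2$, against minimax exponents $3/4$, $2/3$ and $5/8$. Estimation of the whole function behaves differently: there Fraysse [17] found that the usual estimators converge at the minimax rate for almost every function.

**2.** In a Hölder space with $s<2$, Lemma 2 together with (5) and (12) shows that almost every function satisfies $\Delta(x)=|x-x_0|^{s+o(1)}$ as $x\to x_0$. A condition of the kind assumed in [8] thus holds automatically, up to logarithms. The choice $\gamma=0$ needs no knowledge of $s$, although adaptation of the minimax cost to unknown $s$ is impossible [18].

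**3.** The process of Section 3 keeps the consistency obtained in [1] for every continuous $M$. For fixed $m$ and large $k$, the search with $i=\lfloor\sqrt k\rfloor$ scores all of $\mathcal Z_m$. The argument for (16) then gives $\lambda_k\to\max M$. Hence $\bar x_n\to x_0$ almost surely whenever the maximum point is unique.

**4.** The constants in Theorem 1 depend on $M$. Theorem 2 shows that the difficult functions are not negligible; it does not say that almost every function is difficult. When $D=0$ we make no claim that (14) is optimal. Periodicity serves to exclude maxima on a boundary, which are not treated here.
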